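# On the Length of Relaxed-Inertial Proximal Point Sequences in Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed-inertial proximal point algorithm for a lower semicontinuous quasiconvex function that attains its minimum on a closed convex subset of $\mathbb R^n$. Write the inertial parameters as $\alpha_k=(t_k-1)/t_{k+1}$ with $t_k\ge1$, and suppose that the relaxation parameters satisfy $0<\rho_k\le\rho''<2$ and $\rho_k(2t_{k+1}^2-3t_{k+1}+2)\le2$. We prove that the total length of the generated sequence is at most $C(n,\rho'')$ times the initial distance to the solution set. The constant does not depend on the function, the step sizes or the inertia, and Nesterov extrapolation is allowed. For constant $\alpha\in[0,1[$ and $\rho\in\,]0,2[$ the condition reads $\rho\le2(1-\alpha)^2/(2\alpha^2-\alpha+1)$. Whenever this inequality fails, the algorithm cycles, for suitable periodic step sizes, on a smooth strongly convex function in some finite dimension.

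**Keywords:** Proximal point algorithms, Inertial methods, Relaxed methods, Quasiconvexity, Finite length, Self-contracted sequences.

## 1 Introduction

The proximal point algorithm of Martinet [22] and Rockafellar [23] is often combined with an extrapolation step, following Alvarez and Attouch [3], and with a relaxation step [4, 6]. Relaxation makes room for more inertia: if it is small enough, even Nesterov extrapolation can be used for monotone inclusions [6, 7].

These methods also work beyond convexity. Maingé [20] studied an inertial proximal method for quasiconvex functions, and Lara [19] the classical method for strongly quasiconvex ones. Grad, Lara and Marcavillaca [15] combined inertia and relaxation for continuous quasiconvex functions on a linear subspace. For nondecreasing inertial parameters, suitably balanced against the relaxation, they proved that $\sum_k\|x^{k+1}-x^k\|^2<+\infty$. From this they derived convergence to the minimizer in the strongly quasiconvex case, and they left a fuller treatment of the quasiconvex case for later work. An extension to strongly quasiconvex equilibrium problems on Hadamard manifolds is given in [13].

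Square summability does not limit the total movement of the iterates. It is therefore natural to ask whether the oscillations caused by inertia and relaxation can make the *length* $\sum_k\|x^{k+1}-x^k\|$ infinite. Two general approaches to finite length are available, and neither answers this question.

The first uses the Kurdyka–Łojasiewicz inequality (see [5], and [18] for momentum methods). Its bounds depend on the function, and the inequality can fail even for convex functions in the plane [9].

The second goes back to Manselli and Pucci [21]. Gradient curves of quasiconvex functions and classical proximal sequences are *self-contracted*, so their length is at most a dimensional constant times their diameter [11]. This has been applied to gradient and proximal-gradient methods in [8, 17], and relaxations of self-contractedness are studied in [12]. Accelerated and nonconvex methods are mentioned in [8] as a possible further direction. Relaxed-inertial sequences, however, need not be self-contracted, and momentum can destroy finite length: Ryu [24] constructed a convex function in the plane whose critical Nesterov flow converges along a path of infinite length.

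In this paper we prove a universal length bound for the relaxed-inertial algorithm (Theorem 4.1). It holds for every lower semicontinuous quasiconvex function having a minimizer on a closed convex subset of $\mathbb R^n$, and for arbitrary positive step sizes, under the parameter condition stated in the abstract. This condition contains the conditions of [15, Section 4] and requires no monotonicity of the inertia. It includes the endpoint $\alpha=1/3$ of the range in [3], as well as Nesterov extrapolation with relaxation of order $k^{-2}$.

We also prove that, for constant parameters, the condition is necessary for mere convergence when all dimensions and all step sizes are allowed (Theorem 5.1). Thus a constant pair of parameters either gives uniformly bounded length on all solvable quasiconvex problems in each dimension, or produces a cycle on a smooth strongly convex function.

The paper is organized as follows. Section 2 collects notation and auxiliary facts. Section 3 gives a criterion for finite length that does not assume self-contractedness. In Section 4 we verify it for the algorithm, by attaching a self-contracted sequence to each piece of the trajectory. Section 5 contains the construction of the cycles.

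## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P_S$ for the projection on a nonempty closed convex set $S$. Recall that for all $w\in S$,
$$\langle x-P_S(x),w-P_S(x)\rangle\le0,\qquad\|P_S(x)-w\|\le\|x-w\|.\tag{2.1}$$

A proper function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if its sublevel sets are convex. It is *strongly quasiconvex* on a convex set $K$ if there is $\gamma>0$ such that
$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2\tag{2.2}$$
for all $x,y\in K$ and $\lambda\in[0,1]$. For a closed convex set $K$ meeting $\operatorname{dom}h$ and $c>0$, let
$$\operatorname{Prox}_{ch}(K,y)=\operatorname*{arg\,min}_{z\in K}\Big\{h(z)+\frac1{2c}\|z-y\|^2\Big\}.$$
This set is nonempty if, for instance, $h$ is lower semicontinuous and bounded from below on $K$.

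The following standard observation is the only property of the proximity operator needed for the length bound.

**Lemma 2.1.** *Let $h$ be proper, lower semicontinuous and quasiconvex, and let $z\in\operatorname{Prox}_{ch}(K,y)$. Then $z=P_S(y)$, where $S=\{w\in K:h(w)\le h(z)\}$.*

*Proof.* The set $S$ is closed, convex and contains $z$. For $w\in S$ we have $\|z-y\|^2-\|w-y\|^2\le2c(h(w)-h(z))\le0$. □

A finite sequence $q^i,\dots,q^j$ is *self-contracted* if $\|q^{k+1}-q^l\|\le\|q^k-q^l\|$ whenever $i\le k<l\le j$.

**Lemma 2.2.** (cf. [11, Theorem 3.3] and [8, Section 2]) *There is $\Gamma\ge1$, depending only on $n$, such that every self-contracted sequence $q^i,\dots,q^j$ in $\mathbb R^n$ satisfies*
$$\sum_{k=i}^{j-1}\|q^{k+1}-q^k\|\le\Gamma\|q^j-q^i\|.$$

Neighborhoods of nested sets need not be nested. Successive projections on them nevertheless behave as if they were.

**Lemma 2.3.** *Let $S_i,\dots,S_{j-1}$ be nonempty closed convex sets, any two of which are comparable by inclusion. Let $\delta_k\ge0$ and $T_k=\{w:\operatorname{dist}(w,S_k)\le\delta_k\}$. If $q^{k+1}=P_{T_k}(q^k)$ for $i\le k<j$, then $q^l\in T_k$ whenever $i\le k<l\le j$, and $q^i,\dots,q^j$ is self-contracted.*

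*Proof.* For any two indices $k,l$ and any $x$,
$$\operatorname{dist}(P_{S_l}(x),S_k)\le\operatorname{dist}(x,S_k).$$
Indeed, the left-hand side vanishes if $S_l\subseteq S_k$, and (2.1) applies if $S_k\subseteq S_l$.

The point $q^{l+1}$ lies on the segment from $q^l$ to $P_{S_l}(q^l)$, and $\operatorname{dist}(\cdot,S_k)$ is convex. Hence $\operatorname{dist}(q^l,S_k)$ is nonincreasing in $l$. Since $q^{k+1}\in T_k$, the first assertion follows. The second one then follows from (2.1). □

## 3 A Criterion for Finite Length

Consider integers $0=k_0<k_1<\dots<k_p$, called *nodes*, and points $U^0,U^1,\dots,U^{k_p}$ in $\mathbb R^m$. A *window* is an integer interval $I=[i,j]$ whose endpoints $i<j$ are nodes. A *cell* is a window between consecutive nodes. Two windows are *nonoverlapping* if they share at most an endpoint. We set
$$d(I)=\operatorname{diam}\{U^k:k\in I\},\qquad\ell(I)=\sum_{\text{cells }J\subseteq I}d(J).$$

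Given $M\ge1$ and a function $N:\,]0,1]\to[1,+\infty[$, we consider the following assumptions.

**(F1)** For every window $I=[i,j]$ there is $q\in\mathbb R^m$ such that $\|U^i-q\|\le M\,d(I)$ and $k\mapsto\|U^k-q\|$ is nonincreasing on $I$.

**(F2)** For every $\eta\in\,]0,1]$, a window $I$ with $d(I)>0$ contains at most $N(\eta)$ pairwise nonoverlapping windows $J$ with $d(J)\ge\eta\,d(I)$.

Assumption (F1) says that every window is Fejér monotone with respect to a nearby point. Assumption (F2) excludes, for example, running around a circle many times.

**Theorem 3.1.** *Under (F1) and (F2), every window $W$ satisfies $\ell(W)\le C\,d(W)$, where $C$ depends only on $m$, $M$ and the function $N$.*

*Proof.* Set
$$\theta=\frac1{8M},\qquad\bar r=\Big\lceil\frac{9m}{\theta^2}\Big\rceil,\qquad\varepsilon=\frac\theta{20\bar r}.$$
Given a unit vector $e$, call a window $J$ *$e$-monotone* if
$$\langle U^b-U^a,e\rangle\ge-\varepsilon\|U^b-U^a\|\quad\text{for all integers }a\le b\text{ in }J.$$
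This property passes to subwindows. We argue by induction on a list of directions in which the window is monotone.

*Step 1: finding a direction.* Let $J\subseteq I$ be windows with the same left endpoint $i$ and with $d(J)<\frac\varepsilon2d(I)$. We claim that there are a unit vector $e$ and an index $k\in I$ such that
$$J\text{ is }e\text{-monotone},\qquad\langle U^k-U^i,e\rangle\ge\theta\,d(I).\tag{3.1}$$

Take $q$ from (F1) for $I$, and let $R=\|q-U^i\|$. All points with index in $I$ lie within distance $R$ of $q$, so $0<d(I)/2\le R\le Md(I)$. Put $e=(q-U^i)/R$. By (F1),
$$2\langle U^b-U^a,q-U^a\rangle\ge\|U^b-U^a\|^2\quad\text{for }a\le b\text{ in }I.$$
Taking $a=i$ and an index $b=k$ with $\|U^k-U^i\|\ge d(I)/2$ gives the second part of (3.1). For $a\le b$ in $J$ we obtain
$$R\langle U^b-U^a,e\rangle\ge\langle U^b-U^a,U^a-U^i\rangle\ge-d(J)\|U^b-U^a\|.$$
As $d(J)\le\varepsilon R$, this gives the first part.

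*Step 2: admissible lists.* For unit vectors $e_1,\dots,e_r$, let $V_0=\frac{\theta^2}2\mathrm{Id}$ and $V_l=V_{l-1}+e_le_l^\top$. Call the list *admissible* if $\langle V_{l-1}^{-1}e_l,e_l\rangle\ge1$ for every $l$.

We bound $r$ by a determinant argument familiar from linear bandit problems (see [1]). For an admissible list,
$$\det V_l=(1+\langle V_{l-1}^{-1}e_l,e_l\rangle)\det V_{l-1}\ge2\det V_{l-1},$$
whereas $\det V_r\le(\operatorname{tr}V_r/m)^m$. Thus $2^{r/m}\le1+2r/(m\theta^2)$. Since $2^x\ge1+(x\ln2)^2/2$ for $x\ge0$, it follows that $r<\bar r$.

We prove the following statement by downward induction on $r$.

> $(H_r)$ There is $C_r$, depending only on $r,m,M,N$, such that $\ell(W)\le C_rd(W)$ whenever $e_1,\dots,e_r$ is admissible and $W$ is $e_l$-monotone for $l=1,\dots,r$.

Statement $(H_{\bar r})$ is vacuous, and $(H_0)$ is the theorem. Assume $(H_{r+1})$, and fix a list and a window $W$ as in $(H_r)$.

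*Step 3: blocks.* Call a window $J\subseteq W$ *good* if it is $e$-monotone for some unit vector $e$ with $\langle V_r^{-1}e,e\rangle\ge1$. By $(H_{r+1})$, good windows satisfy $\ell(J)\le C_{r+1}d(J)$.

Let $B_1$ be the shortest window in $W$ that starts at the left endpoint of $W$ and is not good. Define $B_2$ in the same way from the right endpoint of $B_1$, and continue as long as possible. This gives *blocks* $B_1,\dots,B_\pi$ (possibly none) and a remainder that is either trivial or good. Each block is a cell, or a good window followed by a cell. Therefore
$$\ell(W)\le(C_{r+1}+1)\sum_{\mu=1}^\pi d(B_\mu)+C_{r+1}d(W).\tag{3.2}$$

*Step 4: runs.* Write $B_{\mu,\nu}=B_\mu\cup\dots\cup B_\nu$. We group the blocks from right to left. Starting with $\nu=\pi$, let $\mu\le\nu$ be the largest index with
$$d(B_\mu)<\frac\varepsilon2d(B_{\mu,\nu}).$$
Call $B_{\mu,\nu}$ a *complete run*, and repeat with $\mu-1$ in place of $\nu$ while blocks remain. If at some stage no such $\mu$ exists, call $B_{1,\nu}$ the *incomplete run* and stop.

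In a run $I=B_{\mu,\nu}$ of either kind, every $\kappa\in\,]\mu,\nu]$ satisfies $d(B_\kappa)\ge\frac\varepsilon2d(B_{\kappa,\nu})$. Fix an integer $l\ge0$, and consider those $\kappa\in\,]\mu,\nu]$ for which
$$2^{-l-1}d(I)<d(B_{\kappa,\nu})\le2^{-l}d(I).$$
If $\kappa_0$ is the least of them, all the corresponding blocks lie in $B_{\kappa_0,\nu}$ and satisfy $d(B_\kappa)\ge\frac\varepsilon4d(B_{\kappa_0,\nu})$. By (F2), there are at most $N(\varepsilon/4)$ of them. Each has $d(B_\kappa)\le2^{-l}d(I)$. Summing over $l$ and adding the first block, we get
$$\sum_{\kappa=\mu}^\nu d(B_\kappa)\le\big(1+2N(\varepsilon/4)\big)d(I).\tag{3.3}$$

*Step 5: all complete runs advance in a common direction.* Let $I=[i,j]$ be a complete run. Apply Step 1 to $I$ and its first block, and put $\xi=U^k-U^i$. That block is not good, so $\langle V_r^{-1}e,e\rangle<1$. By the Cauchy–Schwarz inequality,
$$\theta^2d(I)^2\le\langle\xi,e\rangle^2\le\langle V_r\xi,\xi\rangle\le\frac{\theta^2}2d(I)^2+\sum_{l=1}^r\langle\xi,e_l\rangle^2.$$
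Hence $\sum_l|\langle\xi,e_l\rangle|\ge\theta d(I)/\sqrt2$. Since $I$ is $e_l$-monotone,
$$|\langle\xi,e_l\rangle|\le\langle\xi,e_l\rangle+2\varepsilon d(I)\le\langle U^j-U^i,e_l\rangle+3\varepsilon d(I).$$
Consequently,
$$\Big\langle U^j-U^i,\sum_{l=1}^re_l\Big\rangle\ge\Big(\frac\theta{\sqrt2}-3\bar r\varepsilon\Big)d(I)\ge\frac\theta2d(I).$$
The complete runs are consecutive, so the left-hand sides telescope. Their diameters therefore add up to at most $2\bar r\,d(W)/\theta$. The incomplete run has diameter at most $d(W)$. By (3.2) and (3.3), statement $(H_r)$ holds with
$$C_r=(C_{r+1}+1)\big(1+2N(\varepsilon/4)\big)\Big(1+\frac{2\bar r}\theta\Big)+C_{r+1}.\qquad\square$$

## 4 The Relaxed-Inertial Proximal Point Algorithm

We consider the problem $\min_{x\in K}h(x)$ under the following assumption.

**(A)** $K\subseteq\mathbb R^n$ is closed and convex, $h$ is proper, lower semicontinuous and quasiconvex, and $K\cap\operatorname{dom}h\ne\emptyset$.

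The method is [15, Algorithm 1] without its stopping test.

---

**Algorithm 1** (RIPPA)

**Step 0.** Let $x^0=x^{-1}\in\mathbb R^n$ and $k=0$.

**Step 1.** Choose $\alpha_k\ge0$ and $c_k>0$. Set $y^k=x^k+\alpha_k(x^k-x^{k-1})$ and take $z^k\in\operatorname{Prox}_{c_kh}(K,y^k)$.

**Step 2.** Choose $\rho_k>0$ and set $x^{k+1}=(1-\rho_k)y^k+\rho_kz^k$.

**Step 3.** Replace $k$ by $k+1$ and return to Step 1.

---

The points $x^k$ and $y^k$ are allowed to leave $K$, so $K$ need not be a subspace. As in [15], let
$$\Omega=\{w\in K:h(w)\le h(z^k)\text{ for all }k\}.$$
This set contains $\arg\min_Kh$. Our assumption on the parameters is the following.

**(P)** There are $\rho''<2$ and numbers $t_k\ge1$ such that, for all $k\ge0$,
$$\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad0<\rho_k\le\min\Big\{\rho'',\frac2{2t_{k+1}^2-3t_{k+1}+2}\Big\}.$$

The last fraction equals $\rho^*(1-1/t_{k+1})$, where
$$\rho^*(\beta)=\frac{2(1-\beta)^2}{2\beta^2-\beta+1},\qquad\beta\in[0,1[.$$
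The function $\rho^*$ is continuous and strictly decreasing, with $\rho^*(0)=2$ and $\rho^*(1/3)=1$.

**Remark 4.1.** (i) Let $\alpha\in\,]0,1[$, $0\le\alpha_k\le\alpha$ and $0<\rho_k\le\rho^*(\alpha)$. Following Attouch and Cabot [6], put $t_k=1+\sum_{l\ge k}\prod_{j=k}^l\alpha_j$. Then $t_k=1+\alpha_kt_{k+1}$ and $t_k\le1/(1-\alpha)$, so (P) holds. The curve $\rho^*$ appears in [4] and [15, (4.18)]. Each of the conditions in [15, Theorem 4.1 and Remark 4.2] implies $\rho_k<\rho^*(\alpha)$.

(ii) For any $b>1$, the Nesterov-type parameters
$$\alpha_k=\frac k{k+b},\qquad\rho_k=\frac{(b-1)^2}{(k+b)^2}$$
satisfy (P) with $t_k=(k+b-1)/(b-1)$ and $\rho''=1$. They also satisfy $\sum_kt_{k+1}\rho_k=+\infty$.

For the rest of this section we assume (A) and (P). Define
$$s_k=\frac1{t_{k+1}},\qquad\beta_k=1-s_k,\qquad g^k=t_{k+1}\rho_k(y^k-z^k),$$
together with the usual auxiliary variables of accelerated methods,
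$$a^k=(t_k-1)(x^k-x^{k-1}),\qquad u^k=x^k+a^k.$$
In these variables the algorithm reads
$$\begin{aligned}y^k&=u^k-\beta_ka^k,&u^{k+1}&=u^k-g^k,\\a^{k+1}&=\beta_k(a^k-g^k),\qquad&x^{k+1}-x^k&=s_k(a^k-g^k).\end{aligned}\tag{4.1}$$
We shall apply Theorem 3.1 to $U^k=(u^k,a^k)\in\mathbb R^{2n}$. For $w\in\mathbb R^n$, put
$$E_k(w)=\|U^k-(w,0)\|^2=\|u^k-w\|^2+\|a^k\|^2,\qquad D_k(w)=E_k(w)-E_{k+1}(w).$$

Any two of the sets $S_k=\{w\in K:h(w)\le h(z^k)\}$ are comparable by inclusion, although the sequence $\{S_k\}_k$ need not be monotone. When $\rho_k$ is small, $S_k$ may be far from the iterates, so we enlarge it. Let
$$\delta_k=\max\{\|y^k-z^k\|-2\|g^k\|-4\|a^k\|,\,0\},\qquad T_k=\{w:\operatorname{dist}(w,S_k)\le\delta_k\}.$$
Since $z^k\in S_k$ and $\|u^k-y^k\|\le\|a^k\|$,
$$\operatorname{dist}(u^k,T_k)\le\sigma_k:=2\|g^k\|+5\|a^k\|.\tag{4.2}$$

We first show that $E_k(w)$ decreases for every point of the enlarged set.

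**Proposition 4.1.** *There is $\Lambda\ge1$, depending only on $\rho''$, such that for every $k$ and every $w\in T_k$ we have $D_k(w)\ge0$ and the following assertions hold.*

*(a) At least one of the inequalities*
$$\|a^{k+1}-a^k\|^2\le s_kD_k(w),\qquad\|a^k\|\,\|a^{k+1}-a^k\|\le D_k(w)$$
*is satisfied.*

*(b) $\|g^k\|\le\Lambda\big(\|a^k\|+\|a^{k+1}\|+\sqrt{D_k(w)}\big)$.*

*Proof.* We omit the index $k$ and write $a^+=a^{k+1}$. Expanding with (4.1) gives
$$D(w)=2\langle g,y-w\rangle-(1+\beta^2)\|g\|^2+2\beta(1+\beta)\langle a,g\rangle+(1-\beta^2)\|a\|^2.\tag{4.3}$$
Since $a-a^+=sa+\beta g$, completing the square yields
$$D(w)=2\langle g,y-w\rangle-\frac{2s}{\rho^*(\beta)}\|g\|^2+\frac{1+\beta}s\|a^+-a\|^2.\tag{4.4}$$
Moreover, $g$ is a positive multiple of $y-z$. Thus Lemma 2.1 and (2.1) imply
$$\langle g,y-w\rangle\ge\|g\|\big(\|y-z\|-\operatorname{dist}(w,S)\big).\tag{4.5}$$
We distinguish two cases.

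(i) Suppose that $\delta>0$. Then (4.5) gives $\langle g,y-w\rangle\ge2\|g\|^2+4\|g\|\|a\|$. By (4.3),
$$D(w)\ge2\|g\|^2+4\|g\|\|a\|+s\|a\|^2\ge\|g\|^2+\|a\|\|a^+-a\|.$$
All assertions follow.

(ii) Suppose that $\delta=0$. Then (4.5) gives $\langle g,y-w\rangle\ge(s/\rho)\|g\|^2$. By (4.4),
$$D(w)\ge2s\Big(\frac1\rho-\frac1{\rho^*(\beta)}\Big)\|g\|^2+\frac1s\|a^+-a\|^2.$$
The first term is nonnegative by (P), which proves $D(w)\ge0$ and (a).

For (b), fix $\bar\beta\in\,]0,1[$ with $\rho^*(\bar\beta)>\rho''$. If $\beta\ge\bar\beta$, then $\|g\|\le\|a\|+\|a^+\|/\bar\beta$ by (4.1). If $\beta<\bar\beta$, then
$$D(w)\ge2(1-\bar\beta)\Big(\frac1{\rho''}-\frac1{\rho^*(\bar\beta)}\Big)\|g\|^2.$$
In both situations (b) holds with a constant depending only on $\rho''$. □

Next we find a common point of the enlarged sets near any given piece of the trajectory.

**Proposition 4.2.** *Let $i<j$ and $\sigma\ge\max_{i\le k<j}\sigma_k$. Then there is $q\in T_i\cap\dots\cap T_{j-1}$ with*
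$$\|u^j-q\|\le3\Gamma\Big(\sigma+\sqrt{\sigma\|u^j-u^i\|}\Big).\tag{4.6}$$
*In particular, $k\mapsto\|U^k-(q,0)\|$ is nonincreasing on $[i,j]$.*

*Proof.* Let $q^i=u^i$, $q^{k+1}=P_{T_k}(q^k)$ and $q=q^j$. By Lemma 2.3, the point $q$ lies in all the required sets, and $q^i,\dots,q^j$ is self-contracted. By (2.1) and (4.2),
$$\begin{aligned}\|u^k-q^{k+1}\|^2-\|u^k-q^k\|^2&\le2\langle q^k-q^{k+1},u^k-q^{k+1}\rangle\\&\le2\langle q^k-q^{k+1},u^k-P_{T_k}(u^k)\rangle\le2\sigma\|q^{k+1}-q^k\|.\end{aligned}$$
Since $q^{k+1}\in T_k$, Proposition 4.1 gives
$$E_{k+1}(q^{k+1})\le E_k(q^{k+1})\le E_k(q^k)+2\sigma\|q^{k+1}-q^k\|.$$
We sum these inequalities, using Lemma 2.2 and $E_i(q^i)=\|a^i\|^2\le\sigma^2$. For $X=\|u^j-q\|$ we obtain
$$X^2\le\sigma^2+2\Gamma\sigma\big(X+\|u^j-u^i\|\big).$$
Hence $X\le2\Gamma\sigma+(\sigma^2+2\Gamma\sigma\|u^j-u^i\|)^{1/2}$, which implies (4.6). The last assertion follows from Proposition 4.1. □

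We now choose the nodes. Call $\sum_{i\le k<j}s_k$ the *duration* of $[i,j]$. Let $k_0=0$, and let $k_{p+1}$ be the least index, if there is one, for which $[k_p,k_{p+1}]$ has duration at least $1$. Then every window has duration at least $1$, and every cell has duration less than $2$.

**Proposition 4.3.** *With these nodes, $\{U^k\}_k$ satisfies (F1) and (F2), with $M$ and $N$ depending only on $n$ and $\rho''$. Moreover, every window $I=[i,j]$ satisfies*
$$\|g^k\|\le d(I)\quad(i\le k<j),\qquad\|a^k\|\le4d(I)\quad(i\le k\le j).\tag{4.7}$$

*Proof.* Fix a window $I=[i,j]$ of duration $\tau$, and write $d=d(I)$. As $x^k=u^k-a^k$, we have $\|x^k-x^l\|\le2d$ for $k,l\in I$. The bound on $g^k=u^k-u^{k+1}$ is clear. For $l\in I$, (4.1) gives
$$\tau a^l=x^j-x^i+\sum_{k=i}^{j-1}s_k(a^l-a^k+g^k).$$
Thus $\tau\|a^l\|\le2d+2\tau d$, and (4.7) follows because $\tau\ge1$.

*Verification of (F1).* By (4.7), Proposition 4.2 applies with $\sigma=22d$. It gives a point $q$ with $\|u^j-q\|\le81\Gamma d$, so $\|U^i-(q,0)\|\le86\Gamma d$. Hence (F1) holds with $M=86\Gamma$. Writing $D_k=D_k(q)\ge0$, we also have
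$$\sum_{k=i}^{j-1}D_k\le M^2d^2.\tag{4.8}$$

*Verification of (F2).* Let $d>0$ and $\eta\in\,]0,1]$. Choose $\nu\in\,]0,1]$ such that
$$\nu+3\Gamma\big(11\Lambda\nu+\sqrt{11\Lambda\nu}\big)\le\frac\eta4.\tag{4.9}$$
Put $L=\lceil4/\nu\rceil$ and $\kappa=\nu^2/(16(L+1))$. Let $N_0$ be an integer such that the closed unit ball of $\mathbb R^n$ does not contain $N_0$ points at mutual distances at least $\eta/4$.

Consider nonoverlapping windows $J_1,\dots,J_{N_0+L}$ in $I$, ordered from left to right, each of diameter at least $\eta d$. Let $i'$ be the left endpoint of $J_1$, and let $j'$ and $j''$ be the right endpoints of $J_{N_0}$ and $J_{N_0+L}$. We claim that
$$\sum_{k=i'}^{j''-1}D_k>\kappa d^2.\tag{4.10}$$
By splitting any larger family into consecutive groups of $N_0+L$ windows and using (4.8), this claim proves (F2) with $N(\eta)=(N_0+L)(M^2/\kappa+1)$.

Suppose that (4.10) fails. We first show that
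$$\|a^k\|\le\nu d\quad\text{for all }k\in[i',j'].\tag{4.11}$$
Otherwise, take $k\in[i',j']$ with $A:=\|a^k\|>\nu d$. Let $k'$ be the least index for which $[k,k']$ has duration at least $L$. Then $k'\le j''$, and this duration is less than $L+1$.

We have $\|a^l-a^k\|\le A/2$ for all $l\in[k,k']$, by induction on $l$. Indeed, if this holds for the indices preceding $l$, then $a^k,\dots,a^{l-1}$ have norm at least $A/2$. Proposition 4.1(a) and the Cauchy–Schwarz inequality then give
$$\|a^l-a^k\|\le\sum_{r=k}^{l-1}\Big(\sqrt{s_rD_r}+\frac{2D_r}A\Big)\le\sqrt{(L+1)\kappa}\,d+\frac{2\kappa d}\nu\le\frac{\nu d}2\le\frac A2.$$

With $e=a^k/A$, it follows that $\langle a^{l+1},e\rangle\ge A/2$ for $k\le l<k'$. Since $a^{l+1}=\beta_l(a^l-g^l)$ and $0\le\beta_l<1$, we also have $\langle a^l-g^l,e\rangle\ge A/2$. By (4.1),
$$2d\ge\langle x^{k'}-x^k,e\rangle\ge\frac{LA}2>2d.$$
This contradiction proves (4.11).

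By (4.11) and Proposition 4.1(b), we have $\|g^k\|\le3\Lambda\nu d$, and hence $\sigma_k\le11\Lambda\nu d$, for $i'\le k<j'$. Let $i_1<i_2$ be the left endpoints of two of the windows $J_1,\dots,J_{N_0}$. Let $q'$ be given by Proposition 4.2 for $[i_1,i_2]$. This interval contains a window of diameter at least $\eta d$, so (4.6), (4.9) and (4.11) yield
$$\eta d\le2\|U^{i_1}-(q',0)\|\le2\Big(\|u^{i_1}-u^{i_2}\|+\frac{\eta d}4\Big).$$
We have found $N_0$ points at mutual distances at least $\eta d/4$ in a ball of radius $d$. This contradicts the choice of $N_0$, and (4.10) follows. □

We can now prove the first main result.

**Theorem 4.1.** *Suppose that (A) and (P) hold. Let $\{x^k\}_k$, $\{y^k\}_k$ and $\{z^k\}_k$ be generated by Algorithm 1 with arbitrary step sizes $c_k>0$, and assume that $\Omega\ne\emptyset$, as is the case if $h$ has a minimizer on $K$. Then the following assertions hold.*

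*(a) There is a constant $C(n,\rho'')$, depending only on $n$ and $\rho''$, such that*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C(n,\rho'')\operatorname{dist}(x^0,\Omega).\tag{4.12}$$
*In particular, $\{x^k\}_k$ converges to a point $\bar x$.*

*(b) If in addition $\sum_kt_{k+1}\rho_k=+\infty$ and $c_k\ge c'>0$ for all $k$, then $\bar x\in\operatorname{Prox}_{c'h}(K,\bar x)$. In this case $\bar x\in\arg\min_Kh$, provided that $h$ is convex, or $h$ is strongly quasiconvex on $K$, or $c_k\to+\infty$.*

*Proof.* (a) Let $w\in\Omega$ and $R=\|x^0-w\|$. Then $w\in T_k$ for every $k$, so $E_k(w)\le E_0(w)=R^2$. Hence every window has diameter at most $2R$.

By Proposition 4.3 and Theorem 3.1, applied to $[0,k_p]$ for each $p$, the diameters of all the cells add up to at most $2CR$, where $C$ depends only on $n$ and $\rho''$. For a cell $J=[i,j]$, relations (4.1) and (4.7) give
$$\sum_{k=i}^{j-1}\|x^{k+1}-x^k\|=\sum_{k=i}^{j-1}s_k\|a^k-g^k\|\le10\,d(J).$$
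If there is a last node, the steps after it have total duration at most $1$. They contribute at most $3R$, because $\|a^k\|\le R$ and $\|g^k\|\le2R$. The length is therefore at most $(20C+3)R$, which proves (4.12).

(b) Since $2t^2-3t+2\ge t^2/2$, assumption (P) gives $t_{k+1}\rho_k\le4s_k$. Thus $\sum_ks_k=+\infty$ and there are infinitely many cells. Their diameters tend to zero, so (4.7) gives $a^k\to0$ and $g^k\to0$. In particular, $y^k\to\bar x$.

For $w\in\Omega$, relations (4.3) and (4.5) give
$$D_k(w)\ge2t_{k+1}\rho_k\|y^k-z^k\|\big(\|y^k-z^k\|-\|g^k\|-2\|a^k\|\big).$$
As $\sum_kD_k(w)<+\infty$, we conclude that $\liminf_k\|y^k-z^k\|=0$. A subsequence of $\{z^k\}_k$ therefore converges to $\bar x$, and $\bar x\in K$.

For every $v\in K$ we have $h(z^k)\le h(v)+\|v-y^k\|^2/(2c_k)$. By lower semicontinuity,
$$h(\bar x)\le h(v)+\frac1{2c'}\|v-\bar x\|^2\quad\text{for all }v\in K,\tag{4.13}$$
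that is, $\bar x\in\operatorname{Prox}_{c'h}(K,\bar x)$. If $c_k\to+\infty$, the same argument gives (4.13) without the last term, so $\bar x$ is a minimizer.

Finally, suppose that $h(v)<h(\bar x)$ for some $v\in K$. Convexity or (2.2) gives $\epsilon>0$ such that $h(\bar x+\lambda(v-\bar x))\le h(\bar x)-\epsilon\lambda$ for all small $\lambda>0$. This contradicts (4.13). □

The residual $\|y^k-z^k\|$ is the quantity used in the stopping test of [15]. Square summability makes the smallest of the first $N$ residuals $O(N^{-1/2})$. In each fixed dimension, Theorem 4.1 doubles this exponent.

**Corollary 4.1.** *Suppose that (A) holds, $\Omega\ne\emptyset$, $\alpha\in\,]0,1[$, $0\le\alpha_k\le\alpha$ and $0<\rho'\le\rho_k\le\rho^*(\alpha)$. Then, for arbitrary step sizes and every $N\ge1$,*
$$N\min_{0\le k<N}\|y^k-z^k\|\le\sum_{k=0}^\infty\|y^k-z^k\|\le\frac{2C(n,\rho^*(\alpha))}{\rho'}\operatorname{dist}(x^0,\Omega).$$

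*Proof.* Use Remark 4.1(i), estimate (4.12) and the inequality $\rho_k\|y^k-z^k\|\le\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|$. □

**Remark 4.2.** (i) The constant in (4.12) must depend on $\rho''$. For $K=\{0\}$, $\alpha_k=0$ and $\rho_k=\rho\in[1,2[$, the length equals $\rho\|x^0\|/(2-\rho)$. For $\rho>3/2$ and $x^0\ne0$, this sequence is not self-contracted.

(ii) The constant must also depend on $n$. Otherwise, take Güler's proximal sequence in a Hilbert space that converges weakly but not strongly [16]. Restricting its objective function to the span of finitely many iterates and a minimizer, we would conclude that this sequence has finite length, which is impossible.

## 5 Necessary Conditions

In this section the parameters $\alpha_k=\alpha\in[0,1[$ and $\rho_k=\rho\in\,]0,2[$ are constant. Until Theorem 5.1 we assume that
$$\rho>\rho^*(\alpha),\tag{5.1}$$
which forces $\alpha>0$. We first design a periodic sequence and then find a function that generates it. This strategy was used for the heavy ball method in [14], with different cycles.

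To any scalar or vector sequence $x=\{x^k\}_k$ we associate
$$\begin{gathered}y^k[x]=x^k+\alpha(x^k-x^{k-1}),\qquad f^k[x]=y^k[x]-x^{k+1},\\z^k[x]=y^k[x]-\frac1\rho f^k[x]=x^{k+1}+\Big(1-\frac1\rho\Big)f^k[x].\end{gathered}\tag{5.2}$$
We call $f^k[x]$ the *force* at step $k$. For a differentiable convex function $h$ and $K=\mathbb R^n$, a sequence with $x^0=x^{-1}$ is generated by Algorithm 1 if and only if
$$f^k[x]=\rho\,c_k\nabla h(z^k[x])\quad\text{for all }k.\tag{5.3}$$
Since the step sizes are free, only the directions of the gradients have to be matched. This is done by Afriat's construction from revealed preference theory (cf. [2, 10]).

**Lemma 5.1.** *Let $(p_1,f_1),\dots,(p_N,f_N)\in\mathbb R^n\times\mathbb R^n$. Suppose that whenever $j<k$, either $\langle f_k,p_k-p_j\rangle>0$, or $p_j=p_k$ and $f_k$ is a positive multiple of $f_j$. Then there is a strongly convex $C^\infty$ function $h$ with Lipschitz gradient such that each $\nabla h(p_k)$ is a positive multiple of $f_k$.*

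*Proof.* After discarding repeated points, the first alternative always holds. Define successively
$$h_k(x)=b_k+\lambda_k\langle f_k,x-p_k\rangle+\tfrac12\|x-p_k\|^2$$
as follows. First choose $b_k$ larger than $h_j(p_k)$ for all $j<k$. Then choose $\lambda_k>0$ so large that $h_k(p_j)<b_j$ for all $j<k$.

The function $\max_jh_j$ coincides with $h_k$ near $p_k$. It is the sum of $\frac12\|\cdot\|^2$ and a maximum of finitely many affine functions. Convolving the latter with a smooth symmetric probability density of sufficiently small support gives $h$. □

The next lemma is where (5.1) is used in full strength.

**Lemma 5.2.** *There are an integer $\omega$ and a real sequence $\{\phi^k\}_{k\in\mathbb Z}$, vanishing outside $[1,\omega-1]$, such that*
$$\sum_{k\in\mathbb Z}f^k[\phi]\big(z^k[\phi]-z^{k+l}[\phi]\big)\ge1\quad\text{for all }l\ge1.\tag{5.4}$$

*Proof.* Inequality (5.4) is invariant under shifts of $\phi$. We verify it for $\phi^k=\max\{Q-|k|,0\}$ with a large integer $Q$. Put
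$$v^k=\phi^k-\phi^{k-1},\qquad R(l)=\sum_kv^kv^{k+l},\qquad F(l)=\sum_kv^k\phi^{k+l}.$$
Then $R(l)=2Q-3|l|$ for $|l|\le Q$, $R(l)=|l|-2Q$ for $Q\le|l|\le2Q$, and $R(l)=0$ otherwise. Also $F(l)-F(l-1)=R(l)$, $F(0)=Q$, and $F(l)=0$ for large $l$. Thus $F$ is nondecreasing on $[0,2Q/3]$ and nonincreasing afterwards, so $F(l)\ge0$ for $l\ge0$.

We have
$$f^k[\phi]=\alpha v^k-v^{k+1},\qquad z^k[\phi]=\phi^k+\alpha\Big(1-\frac1\rho\Big)v^k+\frac1\rho v^{k+1}.$$
Consequently,
$$\sum_kf^k[\phi]\phi^{k+l}=R(l)-(1-\alpha)F(l),\qquad\sum_kf^k[\phi]v^{k+l}=\alpha R(l)-R(l-1).$$
Since $|R(l)-R(l-1)|\le3$, it follows that
$$\Sigma(l):=\sum_kf^k[\phi]z^{k+l}[\phi]=\chi R(l)-(1-\alpha)F(l)+O(1),$$
where $\chi=1-\alpha(1-\alpha)-(1-\alpha)^2/\rho$, and the error is uniform in $l$ and $Q$. By (5.1),
$$\Delta:=2\chi-(1-\alpha)=2\alpha^2-\alpha+1-\frac{2(1-\alpha)^2}\rho>0.$$
In particular, $\chi>0$ and $\Sigma(0)=\Delta Q+O(1)$.

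If $1\le l\le2Q/3$, then $R(l)\le R(0)$ and $F(l)-F(0)\ge2Q-3$, so $\Sigma(0)-\Sigma(l)\ge2(1-\alpha)Q-O(1)$. If $l>2Q/3$, then $R(l)\le0\le F(l)$, so $\Sigma(0)-\Sigma(l)\ge\Delta Q-O(1)$. Hence (5.4) holds for large $Q$. □

We also need a scalar motion that overshoots the origin.

**Lemma 5.3.** *There are an integer $m>\omega$ and real numbers $1=\psi^{-1}=\psi^0>\psi^1>\dots>\psi^m$ such that $f^k[\psi]>0$ for $0\le k<m$ and*
$$1>z^0[\psi]>\dots>z^{m-1}[\psi]>0>y^m[\psi].$$

*Proof.* For $\mu\in\,]0,1[$, let $\psi^{-1}=\psi^0=1$ and $\psi^{k+1}=(1-\mu)y^k[\psi]$. The characteristic polynomial of this recursion is
$$X^2-(1-\mu)(1+\alpha)X+(1-\mu)\alpha.$$
Let $\mu_0=(1-\alpha)^2/(1+\alpha)^2$, and note that $\mu_0<\min\{1,\rho^*(\alpha)\}$.

For $\mu=\mu_0$ there is a double root $X_0=2\alpha/(1+\alpha)$, and $\psi^k=(1+(1-X_0)k)X_0^k$. Hence all $y^k[\psi]$ are positive. For $\mu\in\,]\mu_0,1[$ the roots are not real, so some $y^k[\psi]$ is negative.

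Each $y^k[\psi]$ is a polynomial in $\mu$ that is positive at $\mu_0$. We can therefore choose $\mu\in\,]\mu_0,\min\{1,\rho\}[$ such that no $y^k[\psi]$ vanishes and $y^0[\psi],\dots,y^\omega[\psi]$ are positive. Let $m$ be the first index with $y^m[\psi]<0$.

For $k<m$ we have $f^k[\psi]=\mu y^k[\psi]>0$, so $\psi^{k+1}<\psi^k$ by induction. Moreover,
$$y^{k+1}[\psi]-y^k[\psi]=\alpha(\psi^{k+1}-\psi^k)-f^k[\psi]<0.$$
Since $z^k[\psi]=(1-\mu/\rho)y^k[\psi]$ and $y^0[\psi]=1$, the assertion follows. □

**Proposition 5.1.** *Under (5.1), there are a dimension $n$, a strongly convex $C^\infty$ function $h:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, a periodic sequence of positive step sizes and a point $x^0=x^{-1}$ for which Algorithm 1, with $K=\mathbb R^n$, generates a nonconstant periodic sequence.*

*Proof.* *Step 1: a scalar loop.* We build a closed scalar motion $\xi$ in four phases. We say that it is *at rest* when two consecutive terms are equal. In Steps 1 and 3, $f^k$ and $z^k$ stand for $f^k[\xi]$ and $z^k[\xi]$.

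*Phase I* starts at rest at $1$ and consists of the $m$ steps of $\psi$. Its forces are positive, and its values $z^k$ are positive and distinct.

*Phase II* brakes. If $v<0$ is the last increment of Phase I, take the increments $\tilde\alpha v,\tilde\alpha^2v,\dots,\tilde\alpha^Jv,0$, where $0<\tilde\alpha<\alpha$. All forces are negative, and they are uniformly small if $\tilde\alpha$ is close to $\alpha$ and $J$ is large. All new positions are at most $\psi^m+\tilde\alpha v$, which is then close to $y^m[\psi]<0$. By (5.2), we can fix $\tilde\alpha$ and $J$ so that all values $z^k$ in this phase are negative. The phase ends at rest at a point $-b<0$.

*Phase III* begins at the time that we take as $k=0$. Put
$$\xi^k=-b+\eta(1-\psi^k)\quad(-1\le k\le m),\qquad\zeta=-b+\eta,$$
with $\eta>0$. For $0\le k<m$ the forces are negative, and the values $z^k$ are distinct and smaller than $\zeta$. Also $y^m[\xi]>\zeta$ and $v':=\xi^m-\xi^{m-1}>0$. Fix $\eta$ so small that $\xi^m+\alpha v'/(1-\alpha)<1$. By avoiding finitely many values of $\eta$, we also ensure that no value $z^k$ of this phase occurs in Phase II.

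*Phase IV* returns slowly to rest at $1$. It consists of the steps $m\le k\le m+P$, where $P$ is a large integer. Its increments are
$$\alpha v'+\nu,\quad\alpha^2v'+\nu,\quad\dots,\quad\alpha^Pv'+\nu,\quad0,$$
where $\nu$ is determined by $\xi^{m+P}=1$. Then $0<\nu\le(1+b)/P$. The forces take the values $-\nu$, $-(1-\alpha)\nu$ and $\alpha(\alpha^Pv'+\nu)$, so they tend to zero uniformly as $P\to+\infty$. The new positions lie in $[y^m[\xi],1]$. Hence $\zeta<z^k<2$ in this phase for all large $P$.

One period consists of the steps $0\le k<\Pi$, with the phases in the order III, IV, I, II. The values taken in Phases I–III do not depend on $P$.

*Step 2: the vector sequence.* For $A>0$, put
$$x^k=(A\xi^k,\phi^k,\phi^{k-1},\dots,\phi^{k-m-P})\in\mathbb R^{m+P+2},\qquad-1\le k\le\Pi.$$
Since $m>\omega$, we have $x^{-1}=x^0=x^{\Pi-1}=x^\Pi$. Thus $x$ extends to a nonconstant periodic sequence. For $0\le j,k<\Pi$,
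$$\langle f^k[x],z^k[x]-z^j[x]\rangle=A^2G_{kj}+H_{kj},\tag{5.5}$$
where
$$G_{kj}=f^k[\xi]\big(z^k[\xi]-z^j[\xi]\big),\qquad H_{kj}=\sum_{l=0}^{m+P}f^{k-l}[\phi]\big(z^{k-l}[\phi]-z^{j-l}[\phi]\big).$$
The sequences $f[\phi]$ and $z[\phi]$ vanish outside $[0,\omega]$. This has three consequences.

- We have $|H_{kj}|\le H$ for a constant $H$ independent of $P$.
- If $k$ is in Phase II, only the first coordinates of $f^k[x]$ and $z^k[x]$ are nonzero, and $H_{kj}=0$.
- If $k$ is in Phase IV, the indices $k-l$ cover $[0,\omega]$. By (5.4), $H_{kj}\ge1$ for all $j>k$.

*Step 3: ordering the steps.* We list the steps of one period in three groups, breaking ties arbitrarily.

1. First come the steps of Phases II and III with $z^k<\zeta$, by increasing $z^k$.
2. Then come the steps of Phase IV, by increasing $k$.
3. Last come the remaining steps, which belong to Phases I and II, by decreasing $|z^k|$.

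Suppose that $k$ is listed before $j$. If $k$ is in the first group, then $f^k<0$ and $z^j\ge z^k$. If $k$ is in the third group, then $f^kz^k>0$ and $|z^j|\le|z^k|$. In both cases $G_{kj}\ge0$, and equality forces $z^j=z^k$ with both steps in Phase II.

Consequently, if $k$ is in Phase II, either (5.5) is positive, or $z^j[x]=z^k[x]$ and the two forces are positive multiples of each other.

If $k$ is in Phase I or III, then $G_{kj}\ge G$ for a constant $G>0$ independent of $P$. Indeed, the only such pairs that depend on $P$ have $k$ in Phase III and $j$ in Phase IV, and for them $G_{kj}\ge|f^k|(\zeta-z^k)$. Fix $A$ with $A^2G>H$. Then (5.5) is positive for these $k$.

If $k$ is in Phase IV, then $j>k$, so $H_{kj}\ge1$. The forces of this phase tend to zero as $P\to+\infty$, while all values $z^j$ stay bounded. Fix $P$ so large that $A^2|G_{kj}|<1$ for all these pairs. Then (5.5) is again positive.

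Lemma 5.1 now applies to the pairs $(z^k[x],f^k[x])$, taken in the reverse of the above order. It provides a function $h$ and periodic step sizes $c_k>0$ satisfying (5.3). □

Combining this with Section 4, we obtain the second main result.

**Theorem 5.1.** *Let $\alpha\in[0,1[$ and $\rho\in\,]0,2[$, and consider Algorithm 1 with $\alpha_k=\alpha$ and $\rho_k=\rho$. The following assertions are equivalent.*

*(a) $\displaystyle\rho\le\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1}$.*

*(b) For every $n$ there is a constant $C$ such that, for all $K$ and $h$ satisfying (A) with $\arg\min_Kh\ne\emptyset$, all positive step sizes and all starting points,*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\operatorname{dist}\big(x^0,\arg\min\nolimits_Kh\big).$$

*(c) For every $n$, every strongly convex $C^\infty$ function on $K=\mathbb R^n$ with Lipschitz gradient, all periodic positive step sizes and all starting points, the sequence $\{x^k\}_k$ converges.*

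*Proof.* If (a) holds, then (P) holds with $t_k=1/(1-\alpha)$ and $\rho''=\rho$. Since $\arg\min_Kh\subseteq\Omega$, Theorem 4.1 gives (b). Clearly (b) implies (c). Finally, (c) implies (a) by Proposition 5.1. □

**Remark 5.1.** Without relaxation, condition (a) reads $\alpha\le1/3$. In Proposition 5.1, the dimension and the ratio between the largest and smallest step sizes depend on $(\alpha,\rho)$. Theorem 5.1 therefore does not exclude larger parameter ranges for a fixed dimension or for a constant step size.

## 6 Conclusions

Under condition (P), inertia and relaxation preserve a strong geometric property of the classical proximal point algorithm. On every solvable lower semicontinuous quasiconvex problem in $\mathbb R^n$, the length of the iterates is at most a constant times the initial distance to the solution set, and the constant depends only on $n$ and $\rho''$. For constant parameters, the same condition is necessary for convergence when the dimension and the step sizes are unrestricted.

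The constant produced by Theorem 3.1 is very large, and its true growth with $n$ is not determined here. Neither is the sharpness of (P) for schedules with $\alpha_k\to1$. Since Theorem 3.1 makes no reference to an objective function, it may also be useful for other methods whose iterates are not self-contracted.
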